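\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }

\title{Property B and $k$-SAT:\\ Linearity Suffices to Reach the Shattering Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph or a formula is linear if any two of its edges or clauses share at most one variable. We prove that for every $\eps>0$ and all large $k$, every linear $k$-uniform hypergraph of maximum degree at most $(1-\eps)2^{k-1}\ln k$ is 2-colorable. Likewise, every linear $k$-CNF formula in which no literal occurs more often than this is satisfiable. For fixed $k$, a solution can be found in expected polynomial time. The previous bound for linear hypergraphs was of order $2^k$. The new bound matches, including its leading constant, the degree at which the solution space of a random instance shatters. As a consequence, random hypergraph 2-coloring and random Not-All-Equal $k$-SAT can be solved efficiently up to density $(1-\eps)2^{k-1}\ln k/k$. For these two problems this answers the question of Achlioptas and Moore whether an efficient algorithm can go beyond order $2^k/k$.
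\end{abstract}

\section{Introduction}

In 1975, Erd\H{o}s and Lov\'asz~\cite{EL} introduced the local lemma in order to show that a $k$-uniform hypergraph of small degree has Property~B, that is, a 2-coloring with no monochromatic edge. Their argument allows degree of order $2^k/k$, and it applies equally to $k$-CNF formulas. They also singled out \emph{linear} hypergraphs, in which two edges share at most one vertex. For these, forty years of work raised the admissible degree to order $2^k$~\cite{Sz,KK,KS}.

The same order appears in the study of random instances. A random $k$-uniform hypergraph with $n$ vertices and $rn$ edges has average degree $kr$, and a simple algorithm 2-colors it for densities $r$ up to order $2^k/k$~\cite{AKKT}. Achlioptas and Moore~\cite{AM} proved, by the second moment method, that solutions exist much further, up to $r=2^{k-1}\ln2-O(1)$. They proved the same for Not-All-Equal (NAE) $k$-SAT, and hence for $k$-SAT. They asked whether an efficient algorithm can exceed $2^k/k$ by a factor that tends to infinity with $k$.

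We now know where to expect the limit. Achlioptas and Coja-Oghlan~\cite{AC} showed that above density $(1+o(1))2^{k-1}\ln k/k$ the set of 2-colorings \emph{shatters} into exponentially many well-separated pieces. For $k$-SAT the corresponding density is twice as large, and Coja-Oghlan~\cite{CO} gave an algorithm that reaches it. No analogous algorithm has been known for 2-coloring; see the recent account of Ryn and Kozik~\cite{RK}.

In this paper we reach the shattering threshold for all three problems. Moreover, the instance need not be random. We only require that its constraints have small overlaps.

A \emph{constraint} is a set of Boolean variables together with either one forbidden assignment or two complementary ones. Its \emph{width} is the number of its variables. Thus a constraint is either a clause or, as in NAE-SAT and 2-coloring, a pair of complementary clauses, which we call \emph{twins}. A \emph{formula} is a finite set of constraints. The \emph{weight} of a literal $\ell$ is $\sum_{C\ni\ell}2^{1-|C|}$, summed over clauses.

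\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $F$ be a formula with all widths in $[k,2k]$, in which two constraints share at most $k^{1/3}$ variables and two variables lie in at most $k$ common constraints. If every literal has weight at most $(1-\eps)\ln k$, then $F$ is satisfiable. For fixed $k$, a randomized algorithm finds a solution in expected polynomial time.
\end{theorem}

In particular, a linear $k$-CNF formula with arbitrary signs is satisfiable if each literal occurs at most $(1-\eps)2^{k-1}\ln k$ times. For hypergraphs we obtain the following.

\begin{theorem}\label{thm:hyp}
For every $\eps>0$, all $k\ge k_0(\eps)$ and all $2\le q\le 2^k$, every linear $k$-uniform hypergraph of maximum degree at most $(1-\eps)q^{k-1}\ln k$ is $q$-colorable.
\end{theorem}

\begin{corollary}\label{cor:edges}
A linear $k$-uniform hypergraph without Property~B has at least $(1/32-o(1))\,4^k\ln^2k$ edges.
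\end{corollary}

In a \emph{random instance of density $r$} we draw $\lfloor rn\rfloor$ constraints of the given kind uniformly and independently, each on $k$ distinct variables out of $n$. We write w.h.p.\ for ``with probability tending to 1 as $n\to\infty$, with $k$ fixed''.

\begin{theorem}\label{thm:random}
For every $\eps>0$ and every fixed $k\ge k_0(\eps)$, a polynomial-time randomized algorithm w.h.p.\ solves random $k$-uniform hypergraph 2-coloring and random NAE $k$-SAT at every density $r\le(1-\eps)2^{k-1}\ln k/k$.
\end{theorem}

The same proof works for random $k$-SAT at twice this density, where it recovers the bound of~\cite{CO}. The random case also shows what an algorithmic improvement of the constant in Theorem~\ref{thm:main} would entail: through the same reduction, it would solve random instances inside the shattered phase.

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:look} explains the idea of the proof. Section~\ref{sec:ground} sets up the tools, including a lemma that provides a good starting assignment. We analyze a flipping process from that assignment in Section~\ref{sec:process} and repair its remaining violations in Section~\ref{sec:finish}. The lemma is proved in Section~\ref{sec:start}. Section~\ref{sec:cons} derives the other results, and Section~\ref{sec:conc} lists open questions.

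\section{Related Work}\label{sec:related}

\subsection{Instances of bounded degree}

For arbitrary $k$-uniform hypergraphs, Radhakrishnan and Srinivasan~\cite{RS} proved 2-colorability up to degree of order $2^k/\sqrt{k\ln k}$. For arbitrary $k$-CNF formulas the order $2^k/k$ is optimal, as shown by Gebauer, Szab\'o and Tardos~\cite{GST}. Hence Theorem~\ref{thm:main} is false without some restriction on overlaps.

For linear hypergraphs, Szab\'o~\cite{Sz} reached degree $2^k/k^{o(1)}$, and Kostochka and Kumbhat~\cite{KK} extended his result. The closest work to ours is that of Kozik and Shabanov~\cite{KS}. They proved $q$-colorability when each edge meets at most $ckq^{k-1}$ others, for an absolute constant $c$. This allows maximum degree $cq^{k-1}$ and gives order $4^k$ in Corollary~\ref{cor:edges}. In the other direction, Kostochka and R\"odl~\cite{KR} constructed non-2-colorable hypergraphs of arbitrarily large girth and degree $O(k2^k)$.

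Logarithmic gains are known in the opposite regime, where $k$ is fixed and the number of colors grows. Frieze and Mubayi~\cite{FM} obtained one for linear hypergraphs. Molloy's bound for triangle-free graphs~\cite{Mo} matches the shattering threshold of random graph coloring. Theorem~\ref{thm:hyp} with $q=2$ is a counterpart of Molloy's theorem for Property~B.

\subsection{Random instances}

The algorithm of Achlioptas, Kim, Krivelevich and Tetali~\cite{AKKT} fails above density of order $2^k/k$. Coja-Oghlan's algorithm for $k$-SAT~\cite{CO} repairs violated clauses by flipping variables on which no other clause depends, and the count in the next section is the one behind that algorithm. Its analysis exposes the random formula gradually, which is not possible for a fixed formula. Duraj, Kozik and Shabanov~\cite{DKS} met the scale $2^k\ln k/k$ for random hypergraphs whose order is polynomial in $k$. Gamarnik and Sudan~\cite{GS} and Bresler and Huang~\cite{BH} proved that certain classes of algorithms fail not far above the shattering threshold.

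We borrow three further ideas. Equalizing coin flips are standard in the semi-random method~\cite{MR}. Duke, Lefmann and R\"odl~\cite{DLR} passed from linear hypergraphs to hypergraphs without short cycles by sampling; here a random assignment does the sampling. The removal of high-degree variables in Section~\ref{sec:cons} is a standard closure argument.

\section{Flipping unblocked variables: first look}\label{sec:look}

Suppose that every literal has weight $d$, and take a random assignment. A variable is \emph{blocked} if it is the only true variable of some clause. The number of such clauses is roughly Poisson with mean $d$. A violated clause therefore contains about $k\e^{-d}$ unblocked variables, which is $k^{\eps}$ when $d=(1-\eps)\ln k$.

The difficulty is that flips create new blocking clauses. If we flip a fraction $p$ of the variables and count every clause that could thereby become blocking, then $d$ grows to $d\e^{pk}$. Even a constant factor is too much, since $d$ sits in an exponent. We must also credit the blocking clauses that flips destroy. A literal lies in about $d\binom{k-1}{j}$ clauses with $j$ other true literals, and
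\[
\sum_j d\binom{k-1}{j}p^j(1-p)^{k-1-j}=d .
\]
So the two effects cancel, provided that all variables are flipped with the \emph{same} probability. We enforce this symmetry. Our process ignores the violated clauses and flips unblocked variables at a common rate. Almost all violations then disappear by chance.

To finish with the local lemma we need a second idea. The relevant failures have probability about $\exp(-k^{\eps})$, whereas a variable has $2^{\Theta(k)}$ neighbors. We therefore fix the starting assignment first, and let the process consult only the clauses that it nearly violates. These are quasi-polynomially many per variable, and they can be made locally tree-like. The other clauses enter only through explicit witnesses of small total probability.

\section{Groundwork}\label{sec:ground}

\subsection{Notation}

Fix $\eps$ and let $k$ be large. Unless stated otherwise, asymptotics are as $k\to\infty$. Put
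\[
L=\lceil\ln k\rceil,\qquad R=L^4,\qquad g=10R,\qquad h=k^{0.4},\qquad d=(1-\eps/2)\ln k .
\]
A \emph{path} of length $t$ is a sequence $v_0,e_1,v_1,\dots,e_t,v_t$ of distinct variables and distinct constraints with $v_{i-1},v_i\in e_i$. A \emph{cycle} is defined in the same way, except that $v_t=v_0$ and $t\ge2$. The $v_i$ are the \emph{joints}.

A variable is \emph{true in} a clause if its literal there is true. Given a starting assignment $\sigma$, let $T(C)$ be the set of variables true in $C$ under $\sigma$. The \emph{rank} of $C$ is $|T(C)|$. A clause is \emph{near} if its rank is at most $L^2$. It is \emph{low} if its rank is at most $\sqrt k$, and \emph{high} otherwise. These terms always refer to $\sigma$, even after flips. The twin of a low clause is high.

A constraint is low if it has a low clause, and $H$ is the hypergraph of low constraints. We write $F-e$ and $H-e$ for the result of deleting the constraint $e$. For a literal $\ell$ let
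\[
G_\ell(a,b)=\sum_{C\ni\ell}a^{j(C)}\,b^{|C|-1-j(C)},
\]
where $j(C)$ counts the literals of $C$ other than $\ell$ that are true under $\sigma$.

\subsection{Strategy and tools}

We use the local lemma in the following form. It is the case $x_A=2\Pr[A]$ of the theorem of Moser and Tardos~\cite{MT}.

\begin{lemma}\label{lem:lll}
Let $\mathcal A$ be a finite family of events, each determined by some of a set of independent random variables. Suppose that for every $A\in\mathcal A$, the events sharing a random variable with $A$, including $A$ itself, have total probability at most $1/4$. Then some outcome avoids all the events, and one is found after at most $|\mathcal A|$ resamplings in expectation.
\end{lemma}

In each of our applications with $k$ fixed, there are $O(n)$ events, each involving a bounded number of random variables. So each application takes expected polynomial time.

The first application chooses the starting assignment. It is proved in Section~\ref{sec:start}.

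\begin{lemma}\label{lem:start}
Let $F$ be as in Theorem~\ref{thm:main}. One can find, in expected polynomial time, permanent values for some variables and an assignment $\sigma$ of the others, so that the simplified formula has the following properties.
\begin{itemize}
\item[\rm(P1)] All widths lie in $[0.9k,2k]$.
\item[\rm(P2)] For every literal $\ell$, if $0\le a\le b$ and $1-L^2/k\le b\le1-59L/k$, then
\[
G_\ell(a,b)\le d\,\max\{(a+b)^{k-1},(a+b)^{2k}\}+k^{-50}.
\]
\item[\rm(P3)] $H$ has no cycle of length at most $g$.
\item[\rm(P4)] Every constraint $e$ has at most $h$ \emph{exceptional} variables, meaning variables within distance $g$ of another variable of $e$ in $H-e$.
\end{itemize}
\end{lemma}

In Sections~\ref{sec:process} and~\ref{sec:finish}, $F$ denotes the simplified formula. By (P3), the low constraints within distance $4R$ of any variable form a tree.

\section{The Flipping Process}\label{sec:process}

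Put
\[
p_0=\frac{60L}{k},\qquad t=\frac{p_0}{R},\qquad p_i=p_0+it,\qquad \eta=\frac1{k\sqrt L},\qquad
\alpha_i=p_i+\eta,\qquad \beta_i=1-p_i+\eta .
\]
For $0\le i\le R$, the number $\beta_i$ lies in the range required by (P2), and $(\alpha_i+\beta_i)^{2k}=1+o(1)$. By (P1), every clause satisfies
\begin{equation}\label{eq:single}
\beta_i^{|C|-1}\le k^{-50}.
\end{equation}

Each variable $v$ receives an independent \emph{label} $(r(v),U(v))$. Here $r(v)=0$ with probability $p_0$, and otherwise $r(v)$ is uniform on $\{1,\dots,R\}$. The number $U(v)$ is uniform on $[0,1]$ and independent of $r(v)$.

Start from $\sigma$. In round 0, flip all variables with $r(v)=0$. Round $i\in\{1,\dots,R\}$ has three steps, in which truth values refer to the start of the round.
\begin{enumerate}
\item A near clause \emph{blocks} $v$ if $v$ is its only true variable. A variable \emph{volunteers} if $r(v)=i$, it is unblocked, and $U(v)\le\theta_{v,i}$.
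\item A satisfied near clause whose true variables all volunteer \emph{vetoes} those variables.
\item All volunteers that are not vetoed are flipped.
\end{enumerate}
The thresholds are deterministic and are defined by induction on $i$:
\[
\theta_{v,i}=\min\Big\{1,\frac{tR}{(1-p_0)\pi_{v,i}}\Big\},\qquad
\pi_{v,i}=\Pr[v\text{ is unblocked in round }i\mid r(v)=i].
\]
Each variable flips at most once. After round 0, a satisfied near clause never becomes violated. The history of a variable through round $i$ depends only on the labels within distance $2i$ of it along near clauses. In particular, for fixed $k$, each threshold can be computed in constant time.

To obtain independence, we also run the process on $F-e$, with the same labels and thresholds. There the history of $v\in e$ is determined by the labels in its \emph{branch}, the ball of radius $2R$ around $v$ in $H-e$.

\begin{lemma}\label{lem:cavity}
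Let $v\in e$.
\begin{itemize}
\item[\rm(a)] If $v$ volunteers on $F$, it volunteers on $F-e$. The converse holds unless a clause of $e$ blocks $v$ in round $r(v)$.
\item[\rm(b)] If $v$ flips on $F$, it flips on $F-e$. The converse holds unless a clause of $e$ blocks or vetoes $v$ in round $r(v)$.
\item[\rm(c)] Let $C$ be a low clause of $e$. If $v$ is false in $C$ at some time on $F$, it is false in $C$ at that time on $F-e$.
\end{itemize}
\end{lemma}

\pf If $e$ has no near clause, the two processes coincide. Otherwise, by (P3), $v$ has distance at least $g$ from $e\setminus\{v\}$ in $H-e$. Before round $r(v)$, the variable $v$ does nothing in either process. So differences between the processes originate in $e\setminus\{v\}$, and they spread by distance at most 2 per round.

Consequently, at the start of round $r(v)$, the values within distance 2 of $v$ in $H-e$ agree. The same neighbors of $v$ in $H-e$ therefore volunteer in both processes. Only a block or a veto by $e$ can make $v$ behave differently, which proves (a) and (b).

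In (c), such a block or veto must come from $C$, since its twin is high. It leaves $v$ true in $C$ throughout the process on $F$. \qed

Let $C$ be a near clause of a constraint $e$, let $v\in T(C)$, and let $1\le i\le R+1$. Define $A(C,v,i)$ to be the event that, on $F-e$, every variable of $C$ other than $v$ is false in $C$ after round $i-1$.

\begin{lemma}\label{lem:rates}
\begin{itemize}
\item[\rm(a)] For every constraint $e$, every $v\in e$ and $0\le i\le R$, the probability that $v$ has flipped by the end of round $i$ on $F-e$ is within $i\eta/R$ of $p_i$.
\item[\rm(b)] For every $v$ and $1\le i\le R+1$, with probability at least $k^{-1+\eps/4}$ none of the events $A(C,v,i)$ occurs.
\end{itemize}
\end{lemma}

\pf Part (a) is immediate for $i=0$. Assume it for $i-1$. Write $\alpha=\alpha_{i-1}$ and $\beta=\beta_{i-1}$, and let $\ell$ be the literal of $v$ that is true under $\sigma$.

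\emph{Blocks.} As $C$ ranges over the near clauses containing $\ell$, the branches of their other variables are pairwise disjoint and avoid $v$. So the events $A(C,v,i)$ are independent of one another and of the label of $v$. By the induction hypothesis and~\eqref{eq:single},
\[
\Pr[A(C,v,i)]\le\alpha^{j(C)}\beta^{|C|-1-j(C)}\le k^{-50}.
\]
By (P2) these probabilities sum to at most $(1+o(1))d$. Hence none of the events occurs with probability at least $\exp(-(1+o(1))d)\ge k^{-1+\eps/4}$. This proves (b) for $i$.

Now let $i\le R$. If $r(v)=i$, then $v$ still has its initial value at the start of round $i$. By Lemma~\ref{lem:cavity}(c), a block by $C$ implies $A(C,v,i)$. Thus $\pi_{v,i}\ge k^{-1+\eps/4}$, the minimum defining $\theta_{v,i}$ is attained by its second term, and
\[
\Pr[v\text{ volunteers in round $i$ on }F]=t .
\]
By Lemma~\ref{lem:cavity}(a), the corresponding probability on $F-e$ is at most $t+k^{-50}\le2t$. This holds for every $v$ and every $e\ni v$.

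\emph{Vetoes.} Let $C\ni\ell$ be a near clause of $e$. Let $V(C)$ be the event that in round $i$ on $F-e$, every other variable of $C$ is either false in $C$ or a true volunteer, with at least one of the second kind. A veto of $v$ by $C$ implies $V(C)$, by Lemma~\ref{lem:cavity} and because $v$ is unblocked.

A true volunteer has not yet flipped, so it belongs to $T(C)$. By independence of the branches, with $j=j(C)$,
\[
\Pr[V(C)]\le\big((\alpha+2t)^j-\alpha^j\big)\beta^{|C|-1-j}
\le2tk\,(\alpha+1/k)^j\beta^{|C|-1-j}.
\]
The second inequality uses convexity and $2t\le1/k$. Therefore (P2) gives
\[
\sum_C\Pr[V(C)]\le 2tk\,G_\ell(\alpha+1/k,\beta)=O(tkL)=O(L^{-2}).
\]
If $v$ volunteers on $F$, it does so on $F-e$, and the latter event is independent of $V(C)$. So the probability that $v$ volunteers in round $i$ and is vetoed is at most $2t\cdot O(L^{-2})$.

It follows that $v$ flips in round $i$ on $F$ with probability $t-O(t/L^2)$. By Lemma~\ref{lem:cavity}(b) and~\eqref{eq:single}, passing to $F-e$ changes this probability by at most $2k^{-50}$. The total error in this round is $O(1/(kLR))\le\eta/R$, which proves (a) for $i$. \qed

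\section{Repairing the Last Violations}\label{sec:finish}

Consider the assignment after round $R$. Let $X$ be the set of flipped variables, and let $S$ be the set of variables that lie in violated low clauses. Call $v\in S$ \emph{free} if every low clause in which $v$ is true has a true variable outside $S$. In each violated low clause that has a free variable, choose one. Let $Y$ be the set of chosen variables. We seek labels for which
\begin{itemize}
\item[(i)] every violated low clause has a free variable, and
\item[(ii)] no high clause $C$ has $T(C)\subseteq X\cup Y$.
\end{itemize}
Flipping $Y$ then satisfies $F$. Indeed, each violated low clause gains a true variable. A satisfied low clause either has a true variable outside $S$ or has no free true variable, so it stays satisfied. Each high clause retains one of its original true variables.

\subsection{Weights}

From now on $\alpha=\alpha_R$ and $\beta=\beta_R$. For a low clause $C$ of rank $\rho$, put
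\[
\phi(C)=\alpha^\rho\beta^{|C|-\rho},\qquad
\psi(C)=\begin{cases}p_0^{\,\rho}\,\beta^{|C|-\rho}&\text{if $C$ is near,}\\ \phi(C)&\text{otherwise.}\end{cases}
\]
For every variable $v$,
\begin{equation}\label{eq:sums}
\sum_{\text{low }C\ni v}\phi(C)\le k,\qquad
\sum_{\text{low }C\ni v}\psi(C)\le k^{-45},\qquad
\sum_{C\ni v}(4\alpha)^{|T(C)|}\le k^{O(1)} .
\end{equation}
To see this, apply (P2) to each of the two literals $\ell$ of $v$. The contribution of $\ell$ to the first sum is at most $G_\ell(\alpha,\beta)=O(L)$. Its contribution to the third is at most $\beta^{-2k}G_\ell(4\alpha,\beta)=k^{O(1)}$. In the second sum, near clauses contribute at most $G_\ell(p_0,\beta)\le2k^{-50}$, because $p_0+\beta=1-60L/k+\eta$. The others contribute at most $2^{-L^2}G_\ell(2\alpha,\beta)=2^{-L^2}k^{O(1)}$.

Let $C$ be a low clause of $e$, and let $I$ be a set of its variables. Let $\Phi(C,I)$ be the event that, at the end of the process on $F-e$, every variable of $C$ outside $I$ is false in $C$. Let $\Psi(C,v)$ be the event $\Phi(C,\{v\})$, with the further requirement, when $C$ is near, that $r(u)=0$ for all $u\in T(C)\setminus\{v\}$. The branches are disjoint and $p_0,\alpha,\beta\ge1/k$. So Lemma~\ref{lem:rates}(a) gives
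\begin{equation}\label{eq:probs}
\Pr[\Phi(C,I)]\le k^{|I|}\phi(C),\qquad \Pr[\Psi(C,v)]\le k\,\psi(C).
\end{equation}
If $C$ is violated at the end of the process on $F$, then $\Psi(C,v)$ holds for every $v\in C$. This follows from Lemma~\ref{lem:cavity}(c) and the fact that a near clause violated at the end was already violated after round 0.

\subsection{Three kinds of bad events}

Each bad event is specified by a list of clauses. Their variables form its \emph{core}. For each kind, we bound the total probability of the events whose core contains a given variable. Put $K=\lceil k^{\eps/8}\rceil$.

\paragraph{Too few unblocked variables.}
For a low clause $C$, let $Q(C)$ be the set of $v\in C\setminus T(C)$ for which no event $A(C',v,R+1)$ occurs. The first kind of bad event, with core $C$, is
\[
\Phi\big(C,\,C\setminus T(C)\big)\ \text{ and }\ |Q(C)|<K .
\]
The two conditions depend on disjoint parts of the tree around $C$. So do the events $v\in Q(C)$ for the at least $0.8k$ eligible variables $v$. By Lemma~\ref{lem:rates} and Chernoff's bound, the probability is at most $\alpha^{|T(C)|}\exp(-k^{\eps/4}/10)$. By~\eqref{eq:sums}, the total at a given variable is at most $k^{O(1)}\exp(-k^{\eps/4}/10)$.

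\paragraph{Unblocked variables that are not free.}
A \emph{witness} is a rooted tree of low clauses, of depth at most 2, whose root has $K$ children. Each child shares one variable, its \emph{joint}, with its parent. The joints are distinct and there are no other intersections. The associated bad event requires $\Psi(C,v)$ for every leaf $C$, where $v$ is its joint. It also requires $\Phi(C,I)$ for every other clause $C$, where $I$ is the set of joints in $C$.

Suppose that (i) fails at $C$ and that no event of the first kind occurs. Choose $K$ variables $v\in Q(C)$. Each is true in a low clause $C_v$ whose true variables all lie in $S$; make $C_v$ a child of $C$. For every other true variable $u$ of $C_v$, choose a violated low clause containing $u$ and make it a child of $C_v$. A parent and its child are distinct, since exactly one of them is violated. By (P3), we have built a witness.

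We check that its event occurs. By Lemma~\ref{lem:cavity}(c), the only case that needs an argument is that of a leaf $C_v$. Since $v\notin T(C)$ and $C$ is violated, $v$ has not flipped, so $v\in T(C_v)$. All other variables of $C_v$ are false in it. If $C_v$ were near, then $A(C_v,v,R+1)$ would occur, contrary to $v\in Q(C)$. So $C_v$ is not near, and $\Psi(C_v,v)=\Phi(C_v,\{v\})$ holds.

Now consider any witness, with $a$ inner clauses and $b$ leaves. Then $b\ge K$ and $a\le b+1$. Its conditions concern disjoint branches, so they are independent. Give an inner clause the value $z(C)=k^{-10}\phi(C)$ and a leaf the value $z(C)=k^{36}\psi(C)$. By~\eqref{eq:probs}, the event has probability at most
\[
k^{2(a+b)}\,k^{10a-36b}\prod_Cz(C)\ \le\ k^{12-22b}\prod_Cz(C)\ \le\ k^{-K}\prod_Cz(C).
\]

To sum over witnesses containing a given variable, explore each from a clause containing that variable. By~\eqref{eq:sums}, the clauses through any variable have total value at most $2k^{-9}$, counting both possible roles. Each clause has at most $2k$ variables, and each of these carries at most one further clause. Since $2k^{-9}(1+k^{-8})^{2k}\le k^{-8}$, induction on depth bounds the sum of $\prod z(C)$ by $k^{-8}$. The total at a given variable is therefore at most $k^{-K}$.

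\paragraph{Threatened high clauses.}
Let $C$ be a high clause of a constraint $e$, and let $T'$ be the set of non-exceptional variables in $T(C)$. Choose a variable $v_0\in T'$ and a set $I\subseteq T'\setminus\{v_0\}$. For each $v\in I$, choose a low clause $C_v\ni v$ from a constraint other than $e$. The bad event requires $\Psi(C_v,v)$ for all $v\in I$, and that every variable of $T'\setminus(I\cup\{v_0\})$ flips on $F-e$.

If (ii) fails at $C$, one of these events occurs. Indeed, a variable of $T'\cap X$ flips on $F-e$ by Lemma~\ref{lem:cavity}(b). A variable of $T'\setminus X$ was chosen by a violated low clause. At most one such variable was chosen by the twin of $C$, and we take it as $v_0$.

The conditions for different $v\in T'$ are independent. This follows from (P3) if $e$ is low, and from the definition of $T'$ otherwise. By~\eqref{eq:sums},~\eqref{eq:probs} and (P4), the events for a given $C$ have total probability at most
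\[
2k\,(\alpha+k^{-44})^{|T'|-1}\ \le\ 2k^{h+2}(2\alpha)^{|T(C)|}\ \le\ 2k^{h+2}\,2^{-\sqrt k}\,(4\alpha)^{|T(C)|}.
\]
Summing over the high clauses through a given variable yields $k^{h+O(1)}2^{-\sqrt k}$.

The given variable may instead lie in one of the clauses $C_v$. In that case first choose $C_v$; these choices contribute at most $k^{-44}$ in total. Then choose $v$, in at most $2k$ ways. Finally sum over $C\ni v$ as above with the factor for $v$ omitted, which costs at most a factor $k$. Altogether, the total at a given variable is at most $2^{-\sqrt k/2}$.

\subsection{Proof of Theorem~\ref{thm:main}}

By the three estimates, the bad events whose core contains a given variable have total probability at most $\exp(-k^{\eps/8})$. Each core has at most $k^3$ variables. Each event depends only on labels within distance $2R+1$ of its core along \emph{near} clauses.

A near clause has $\phi(C)\ge k^{-L^2-O(1)}$. So by~\eqref{eq:sums}, a variable lies in $\exp(O(L^3))$ near clauses, and a ball of radius $4R+2$ along near clauses has $\exp(O(L^7))$ variables. The events that share a label with a given event therefore have total probability at most
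\[
k^3\exp\big(O(L^7)-k^{\eps/8}\big)<\tfrac14 .
\]
Lemma~\ref{lem:lll} supplies labels that avoid all bad events. Then (i) and (ii) hold, and flipping $Y$ gives a solution. \qed

\section{Proof of Lemma~\ref{lem:start}}\label{sec:start}

Here $F$ is again the original formula. We apply Lemma~\ref{lem:lll} to a uniformly random assignment $\sigma$, with two kinds of bad events.

\paragraph{Counts.}
Let $\gamma=\eps/4$. A binomial variable $Z$ with mean $\mu$ satisfies $\mathbf E(1+\gamma)^Z\le\e^{\gamma\mu}\le(1+\gamma)^{(1+\gamma)\mu}$. Hence
\begin{equation}\label{eq:chernoff}
\Pr[Z>(1+\gamma)\mu+k^3]\le(1+\gamma)^{-k^3}.
\end{equation}
Fix a literal $\ell$. Each clause containing $\ell$ shares another variable with fewer than $2k^2$ such clauses. We can therefore divide these clauses into $2k^2$ classes, within each of which they are otherwise disjoint. For each class, each width $w$ and each $j$, the number of clauses of that class and width with $j(C)=j$ is binomial. Declare the deviation in~\eqref{eq:chernoff} bad.

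Let $d_w$ be the contribution of width $w$ to the weight of $\ell$. If none of these events occurs, then
\begin{equation}\label{eq:counts}
\#\{C\ni\ell:\ |C|=w,\ j(C)=j\}\le(1+\gamma)\,d_w\binom{w-1}{j}+2k^5 .
\end{equation}

\paragraph{Short cycles.}
Put $s=20g$. For a constraint $e$, consider sequences of distinct constraints $e_1,\dots,e_m\ne e$ with $m\le sg$, all of whose variables lie within distance $g$ of $e$ in $F$. We require each $e_i$ to meet $W_i=e\cup e_1\cup\dots\cup e_{i-1}$. Call $e_i$ \emph{closing} if it meets $W_i$ in at least two variables. Let $B_e$ be the event that some such sequence consists of low constraints and has exactly $s$ closing members.

We have $|W_i|\le k^2$ and $|e_i\cap W_i|\le sgk^{1/3}\le h$. Given $\sigma$ on $W_i$, the probability that $e_i$ is low is thus at most
\[
2\cdot2^{h}\,(2k+1)^{\sqrt k}\,2^{-|e_i|}\le2^{k^{0.6}-|e_i|}.
\]
The sum of $2^{-|f|}$ over the constraints $f$ through a variable is at most $L$. So the choices for a non-closing member contribute a factor at most $k^2L\,2^{k^{0.6}}$. There are at most $k^5$ choices for a closing member, and they contribute at most $k^5\,2^{k^{0.6}-k}$. Summing also over $m$ and over the closing positions gives
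\[
\Pr[B_e]\le sg\,\big(2k^5\,2^{k^{0.6}}\big)^{sg}\,2^{-sk}\le2^{-10gk}.
\]
A variable has at most $2^{3k}$ neighbors in $F$. Hence each bad event of either kind shares variables with at most $2^{7gk}$ bad events. Lemma~\ref{lem:lll} gives an assignment $\sigma$ avoiding them all.

\paragraph{The four properties.}
Call $v\in e$ \emph{tangled in $e$} if it is a joint of a cycle of length at most $g$ in $H$, or if it is within distance $g$ of another variable of $e$ in $H-e$. In either case $H-e$ contains, with length at most $g$, a cycle with joint $v$ or a path from $v$ to another variable of $e$.

We claim that $e$ has at most $h$ tangled variables. Otherwise we build a sequence for $B_e$ in $s$ stages. At each stage the constraints chosen so far cover at most $sgk^{1/3}\le h$ variables of $e$, so some tangled $v$ is uncovered. Follow its path or cycle, appending constraints until the first closing one.

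The first appended constraint is new because it contains $v$. Each later one is new because its entry joint first appeared in the preceding, non-closing constraint. A closing constraint is reached, at the latest, on returning to $e$. Each stage thus adds at most $g$ constraints, exactly one of them closing. After $s$ stages $B_e$ occurs, a contradiction.

Now fix permanently, at its value under $\sigma$, every joint of every cycle of length at most $g$ in $H$. Delete the clauses satisfied by these variables and shorten the others. Each constraint loses at most $h$ variables, which gives (P1). Surviving clauses keep their ranks. So (P3) holds, and (P4) follows from the claim.

For (P2), shortening multiplies each term of $G_\ell(a,b)$ by at most $b^{-h}=1+o(1)$. By~\eqref{eq:counts} and $a\le b$,
\[
G_\ell(a,b)\le(1+o(1))\Big((1+\gamma)\sum_wd_w(a+b)^{w-1}+5k^7b^{k-1}\Big).
\]
Since $\sum_wd_w\le(1-\eps)\ln k$ and $b^{k-1}\le k^{-58}$, property (P2) follows. \qed

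\section{Hypergraphs and Random Instances}\label{sec:cons}

\noindent{\bf Proof of Theorem~\ref{thm:hyp}.}
Give each vertex a uniformly random list of two colors. For a vertex $v$ and a color $c$, count the edges through $v$ whose other vertices all have $c$ in their lists. By linearity this count is binomial, with mean at most $(1-\eps)2^{k-1}\ln k$. It exceeds $(1-\eps/2)2^{k-1}\ln k$ with probability $\exp(-\Omega_\eps(2^k))$. Each such event shares lists with $2^{O(k^2)}$ others, so Lemma~\ref{lem:lll} gives lists avoiding all of them.

Choosing colors from the lists is a Boolean problem. An edge contributes no clause, one clause, or two complementary clauses, according to the number of colors common to all its lists. Theorem~\ref{thm:main} applies with $\eps/2$. \qed

\noindent{\bf Proof of Corollary~\ref{cor:edges}.}
We use the trimming argument of~\cite{EL}. From each edge, delete a vertex of largest degree. The resulting linear $(k-1)$-uniform hypergraph is still not 2-colorable. By Theorem~\ref{thm:hyp}, it has a vertex $v$ of degree $D\ge(1-o(1))2^{k-2}\ln k$. The vertices deleted from these $D$ edges are distinct, and each had degree at least $D$. Any two of them share at most one edge. So there are at least $D^2-\binom D2\ge D^2/2$ edges. \qed

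\noindent{\bf Proof of Theorem~\ref{thm:random}.}
W.h.p.\ two constraints share at most two variables, and two variables lie in at most two common constraints. Each literal has expected weight at most $(1-\eps)\ln k$. Let $B_0$ be the set of variables having a literal of weight above $(1-\eps/2)\ln k$. Chernoff's bound and the bounded differences inequality give $|B_0|\le\exp(-\Omega_\eps(2^k))\,n$ w.h.p. We must dispose of these variables.

Put $\lambda=1+1/(3k)$. W.h.p.,
\begin{equation}\label{eq:sparse}
\text{every set of $b$ variables, $1\le b\le\e^{-15k}n$, contains fewer than $\lambda b/(k-1)$ constraints.}
\end{equation}
Indeed, let $j=\lceil\lambda b/(k-1)\rceil$. Since $\e kr\le4^{k-1}$, the expected number of violating sets of size $b$ is at most
\[
\Big(\frac{\e n}{b}\Big)^b\Big(\frac{\e rn}{j}\Big(\frac bn\Big)^k\Big)^j
\le\Big(\frac{\e n}b\Big)^b\Big(\frac{4b}n\Big)^{\lambda b}
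=\Big(4\e\,(4b/n)^{1/(3k)}\Big)^b .
\]
These terms sum to $o(1)$ as $n\to\infty$.

Start with $B=B_0$ and apply the following two rules for as long as possible.
\begin{enumerate}
\item If a constraint has at least three variables in $B$ but is not contained in $B$, add its variables.
\item If a variable outside $B$ lies in three constraints that meet $B$, add the variables of all three.
\end{enumerate}
Let $j(B)$ be the number of constraints inside $B$. Each step raises $(k-1)j(B)-|B|$ by at least 2 and adds at most $3k-5$ variables. If $B_0$ is nonempty and $|B_0|$ steps were possible, we would reach $|B|\le3k|B_0|$ and $(k-1)j(B)\ge|B|+|B_0|\ge\lambda|B|$. This contradicts~\eqref{eq:sparse}. So the procedure stops with $|B|\le3k|B_0|\le\e^{-15k}n$.

By~\eqref{eq:sparse}, any $j$ constraints inside $B$ span at least $2j$ variables. Hall's theorem therefore assigns to each of them two of its variables, disjointly. Set these two so as to satisfy the constraint, and set the rest of $B$ arbitrarily.

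The remaining formula has widths in $[k-2,k]$. Each of its variables lies in at most two shortened constraints, so each literal has weight at most
\[
(1-\eps/2)\ln k+2^{4-k}\le(1-\eps/3)\ln(k-2).
\]
Theorem~\ref{thm:main} applies with $k-2$ and $\eps/3$. By Markov's inequality, its algorithm finishes w.h.p.\ within a fixed polynomial time bound. \qed

\section{Conclusions}\label{sec:conc}

For large $k$, bounded degree and small overlaps are enough to solve $k$-SAT, NAE $k$-SAT and hypergraph 2-coloring efficiently up to the degree at which random instances shatter. Neither the signs nor the underlying hypergraph need be random. The cancellation that random signs would provide is produced instead by flipping every variable at the same rate.

We close with three questions.
\begin{enumerate}
\item The least maximum degree of a linear hypergraph without Property~B now lies between $(1-o(1))2^{k-1}\ln k$ and $O(k2^k)$. Is there a non-constructive argument that closes this gap for every linear hypergraph, as the second moment method does for random ones?
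\item For formulas, a restriction on overlaps is necessary. Can it be dropped for hypergraph 2-coloring?
\item Does Theorem~\ref{thm:main} remain true for linear formulas with no upper bound on the widths?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.
\bibitem{AKKT} D. Achlioptas, J. H. Kim, M. Krivelevich and P. Tetali. Two-coloring random hypergraphs. \emph{Random Structures Algorithms} 20 (2002).
\bibitem{AM} D. Achlioptas and C. Moore. Random $k$-SAT: two moments suffice to cross a sharp threshold. \emph{SIAM J. Comput.} 36 (2006).
\bibitem{BH} G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021.
\bibitem{CO} A. Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.} 39 (2010).
\bibitem{DLR} R. Duke, H. Lefmann and V. R\"odl. On uncrowded hypergraphs. \emph{Random Structures Algorithms} 6 (1995).
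\bibitem{DKS} L. Duraj, J. Kozik and D. Shabanov. Random hypergraphs and property B. arXiv:2102.12968.
\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, North-Holland, 1975.
\bibitem{FM} A. Frieze and D. Mubayi. Coloring simple hypergraphs. \emph{J. Combin. Theory Ser. B} 103 (2013).
\bibitem{GS} D. Gamarnik and M. Sudan. Performance of sequential local algorithms for the random NAE-$K$-SAT problem. \emph{SIAM J. Comput.} 46 (2017).
\bibitem{GST} H. Gebauer, T. Szab\'o and G. Tardos. The local lemma is asymptotically tight for SAT. \emph{J. ACM} 63 (2016).
\bibitem{KK} A. Kostochka and M. Kumbhat. Coloring uniform hypergraphs with few edges. \emph{Random Structures Algorithms} 35 (2009).
\bibitem{KR} A. Kostochka and V. R\"odl. Constructions of sparse uniform hypergraphs with high chromatic number. \emph{Random Structures Algorithms} 36 (2010).
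\bibitem{KS} J. Kozik and D. Shabanov. Improved algorithms for colorings of simple hypergraphs and applications. \emph{J. Combin. Theory Ser. B} 116 (2016).
\bibitem{Mo} M. Molloy. The list chromatic number of graphs with small clique number. \emph{J. Combin. Theory Ser. B} 134 (2019).
\bibitem{MR} M. Molloy and B. Reed. \emph{Graph Colouring and the Probabilistic Method}. Springer, 2002.
\bibitem{MT} R. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57 (2010).
\bibitem{RS} J. Radhakrishnan and A. Srinivasan. Improved bounds and algorithms for hypergraph 2-coloring. \emph{Random Structures Algorithms} 16 (2000).
\bibitem{RK} G. Ryn and J. Kozik. Property B for random non-uniform hypergraphs. arXiv:2610.07379.
\bibitem{Sz} Z. Szab\'o. An application of Lov\'asz' local lemma: a new lower bound for the van der Waerden number. \emph{Random Structures Algorithms} 1 (1990).
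\end{thebibliography}

\end{document}
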